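# Joint State Sensing and Communication over Gaussian Multiple Access Channels with Clutter: Feedback Can Multiply the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian multiple access channel (MAC) is studied in which $K$ single-antenna transmitters send messages to an $N$-antenna receiver. Each transmitter also estimates its state from an echo that contains signal-dependent clutter from $M$ directions. The gains are fixed and known, and the mean squared error must decay as $P^{-\delta}$ with the power $P$, where $0<\delta<1$. For two feedback models, almost all gains, and $K$ above an explicit threshold, the sum degrees of freedom (DoF) are shown to be exactly $\min\{N,\Gamma(1-\delta)\}$, with $\Gamma$ in closed form. If the transmitters observe only their echoes, then $\Gamma=N$. If each also overhears one noisy superposition of the inputs, then $\Gamma=K$. Under a sensing requirement, feedback can therefore multiply the DoF by the number of users. With output feedback, $N=1$ and $M\ge2$, Gaussian linear-feedback schemes lose a factor that is unbounded in $K$.

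## I. Introduction

Consider $K$ transmitters that send independent messages to one receiver and use the same signals to illuminate a target. The signals also illuminate unwanted scatterers. This clutter grows with the transmit power, and decoding the data does not remove it, because the reflection coefficients are random. A co-located array would steer nulls toward the scatterers. Separate transmitters can do so only if their inputs are strongly dependent, and they must create this dependence through feedback.

Kobayashi, Hamad, Kramer and Caire [1] introduced joint sensing and communication over a two-user MAC with generalized feedback. They expressed the distortion as a joint cost on the inputs, and derived an inner bound from Willems' scheme [2] and an outer bound from dependence balance [3], [4]. Improved bounds appear in [5], [6], but they do not meet in general. The question behind this line of work is how much is gained by using feedback for communication as well as sensing. Without sensing, feedback can at most double the sum capacity of the Gaussian MAC [7], and it adds no DoF.

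We answer this question at high power for a Gaussian model with clutter. The contributions are:

- an outer bound on the sum DoF, for all gains in general position;
- matching schemes for almost all gains, when $K$ is above an explicit threshold, which show that feedback can yield a factor $K$;
- for output feedback and $N=1$, a simple optimal linear code when $M=1$, and a proof that Gaussian linear-feedback schemes gain at most a factor $MK^{1/M}$, whereas the optimal factor reaches $K/M$.

In the optimal schemes, no transmitter needs to decode another's message. The transmitters compute over the air just the combinations of data needed to form the nulls. The results concern the DoF with perfectly known gains. The capacity at finite power remains open.

Joint input constraints for MACs with feedback were studied for spectrum sharing [8] and energy transfer [9]. The closest known phenomenon is that feedback multiplies the prelog of a broadcast channel with fully correlated noises [10], [11]. Our code for $M=1$ is a multiple access counterpart of those codes. Our converse is a dependence balance argument with an auxiliary receiver, in the spirit of [3], [12]. The general schemes use real interference alignment [13], [14]. Re-evaluating an aligned signal at different gains is an idea of Shomorony and Avestimehr [15], and matching channel matrices across slots comes from ergodic alignment [16].

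Section II gives the model and the results. Sections III and IV prove the converse and achievability. Section V treats output feedback and compares schemes.

## II. System Model and Main Results

Let $X=(X_1,\dots,X_K)^{\mathsf T}\in\mathbb R^K$ be the input, and let $1\le M<K$. The channel is memoryless. The receiver observes $Y\in\mathbb R^N$, and transmitter $k$ observes the echo $E_k$:
$$
Y=HX+\eta,\qquad E_k=S_k\,aX+\Xi_k\,GX+\eta_k .
$$
The row $a$ describes the target direction, and the $M$ rows of $G$ describe the clutter directions. The state $S_k$ is the target reflectivity seen by transmitter $k$, and the row $\Xi_k\in\mathbb R^M$ contains the clutter reflectivities. All states, reflectivities and noise components are independent standard Gaussians, drawn anew at each time.

The generalized feedback is $Z_k=(E_k,V_k)$. Here $V_k$ consists of linear signals, assumed to be resolved from the echo. We consider two models.

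- **Common feedback.** $V_k=(Y_1,\dots,Y_J,\;FX+\eta_k')$, where $F$ has $L-J$ rows and $0\le J\le\min\{L,N\}$. All transmitters observe the same $L$ linear combinations, and $J$ of these are receiver outputs. Output feedback is the case $L=J=N$. If $L=0$, only the echoes are observed.
- **Overhearing.** $V_k=(FX)_k+\eta_k'$, where $F$ is $K\times K$. Each transmitter hears one combination of its own, and there is no link from the receiver. For this model we set $L=K$ and $J=0$.

The gain matrix $A$ stacks $a,G,H,F$. It is fixed and known to all nodes. It is *in general position* if all its square submatrices are nonsingular.

A code of length $n$ consists of

- independent uniform messages $W_k$ of rates $R_k$;
- encoders that map $(W_k,Z_k^{i-1})$ to $X_{ki}$, with $\frac1n\sum_i\mathbb E X_{ki}^2\le P$;
- a decoder that observes $Y^n$ and, as in [1], the states $S^n$, where $S=(S_1,\dots,S_K)$;
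- estimators that map $(W_k,Z_k^n)$ to $\hat S_k^n$.

The distortion of estimator $k$ is $\frac1n\sum_i\mathbb E(S_{ki}-\hat S_{ki})^2$. Let $C(P,D)$ be the supremum of the sum rates achievable with vanishing error probability and all distortions asymptotically at most $D$. Logarithms are natural. For $0<\delta<1$, put $\alpha=1-\delta$ and
$$
d(\delta)=\limsup_{P\to\infty}\frac{C(P,P^{-\delta})}{\frac12\log P}.
$$
Finally, let $\ell=\min\{L,M\}$ and
$$
\Gamma=\frac KM\left(\ell+(N-J)\,\frac{M-\ell}{K-\ell}\right).\tag{1}
$$

**Theorem 1.** In both models, if $A$ is in general position, then
$$
d(\delta)\le\min\{N,\ \Gamma(1-\delta)\}.\tag{2}
$$

**Theorem 2.** For Lebesgue-almost every $A$ and all $\delta\in(0,1)$, the limit defining $d(\delta)$ exists and (2) is an equality, in each of these cases:

(a) common feedback with $K\ge M+2N$;

(b) overhearing with $K\ge\max\{2(M+1)^2,\,3N\}$.

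**Remark 1.** For $L=0$ we have $\Gamma=N$, so backing off the data power to $P^{1-\delta}$ is DoF-optimal. Output feedback gives $\Gamma=K\min\{1,N/M\}$. Overhearing gives $\Gamma=K$, regardless of $M$. In case (b), sensing thus costs no DoF up to $\delta=1-N/K$, and beyond this point feedback multiplies the DoF by $K/N$.

The classical feedback codes for the Gaussian MAC are linear [17], [18]. For output feedback with $N=1$, a *Gaussian linear-feedback scheme* has the form
$$
X_k^n=\mu_k+\Theta_k\theta_k+B_kY^n .
$$
Here the $\theta_k$ are independent standard Gaussian vectors, $\mu_k,\Theta_k,B_k$ are deterministic, and $B_k$ is strictly lower triangular. The sum rate is $\frac1nI(\theta_1,\dots,\theta_K;Y^n)$. The length $n$ may depend on $P$, and we allow the estimators to know all inputs.

**Theorem 3.** Consider output feedback with $N=1$.

(a) If $M=1$, a linear feedback code attains $d(\delta)=\min\{1,K(1-\delta)\}$ for every $K\ge2$ and every $A$ in general position.

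(b) For any $M$ and almost every $A$, Gaussian linear-feedback schemes with power $P$ and distortion $P^{-\delta}$ attain at most $MK^{1/M}(1-\delta)$ DoF.

For fixed $M\ge2$ and $\delta=1-M/K$, Theorem 2 gives one full DoF once $K\ge M+2$. The bound in Theorem 3(b) tends to zero as $K$ grows.

## III. Converse

This section proves Theorem 1. Fix a code with sum rate $R$, distortions at most $2P^{-\delta}$, and error probability so small that the Fano terms are $O(1)$ per channel use. Variables without a time index refer to a uniformly random time. We write $x\lesssim y$ for $x\le y+O(\log\log P)$, with constants that do not depend on the code.

The cut-set bound $R\lesssim I(X;Y)\lesssim\frac N2\log P$ gives the first term of (2).

*a) The sensing constraint.* Let $\sigma^2=1+\|GX\|^2$. Given the input vector and $E_k$ at time $i$, the state $S_{ki}$ is independent of the messages and of all feedback signals. As in [1], the distortion is therefore at least the mean of an idealized estimation cost:
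$$
\mathbb E[c(X)]\le2P^{-\delta},\qquad c(X)=\frac{\sigma^2}{\sigma^2+(aX)^2}.\tag{3}
$$
Write $\sigma^2=c(X)\,(\sigma^2+(aX)^2)$, and note that the second factor has mean $O(P)$. Jensen's and Markov's inequalities, applied to each factor, give for every $\epsilon>0$
$$
\mathbb E\log\sigma\lesssim\tfrac\alpha2\log P,\qquad \Pr\{\sigma^2>P^{\alpha+\epsilon}\}=O(P^{-\epsilon/2}).\tag{4}
$$

**Lemma 1.** Let $\tau\ge1$ be a random variable with $\mathbb E\tau^2=O(P)$. If $\xi$ has a density and $\mathbb E[\xi^2\mid\tau]=O(\tau^2)$, then $h(\xi)\lesssim\mathbb E\log\tau$.

*Proof.* Comparison with the density proportional to $1/[(2+|x|)\log^2(2+|x|)]$ gives
$$
h(\xi)\le\mathbb E\log(2+|\xi|)+2\,\mathbb E\log\log(2+|\xi|)+O(1).
$$
By Jensen's inequality, the first term is at most $\mathbb E\log\tau+O(1)$ and the second is at most $O(\log\log P)$. ∎

*b) An auxiliary receiver.* Let $\tilde X=X+\sigma\tilde\eta$, where $\tilde\eta\in\mathbb R^K$ is an independent standard Gaussian vector at each time. This receiver sees every input, but only down to the current clutter level. Put $\Omega=(S,Z_1,\dots,Z_K,\tilde X)$, and for $\mathcal B\subseteq[K]=\{1,\dots,K\}$ let
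$$
\rho(\mathcal B)=\tfrac1nI(W_{\mathcal B};\Omega^n\mid W_{\mathcal B^c}).
$$
The messages are independent, so
$$
n\rho(\mathcal B)=\sum_{k\in\mathcal B}H(W_k)-H(W_{[K]}\mid\Omega^n)+H(W_{\mathcal B^c}\mid\Omega^n).
$$
Hence $\rho$ is submodular, and its average $\rho_b$ over the sets of size $b$ is concave in $b$. In particular,
$$
(K-\ell)\rho_M\ge(K-M)\rho_\ell+(M-\ell)\rho_K.\tag{5}
$$
We bound the three terms.

*c) Sets of size $M$.* The inputs of $\mathcal B^c$ at time $i$ are functions of $(W_{\mathcal B^c},\Omega^{i-1})$. The chain rule and memorylessness give
$$
\rho(\mathcal B)\le I(X_{\mathcal B};\Omega\mid X_{\mathcal B^c},S).
$$
The columns of $G$ indexed by $\mathcal B$ form an invertible matrix. Thus $X=\bar X+\Pi GX$, where $\bar X$ is a linear function of $X_{\mathcal B^c}$ and $\Pi$ is fixed. Given $(X,S)$, the following three parts of $\Omega$ are independent, so their contributions can be bounded separately.

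- Subtract the contribution of $\bar X$ from the distinct components of $V_1,\dots,V_K$. What remains is a linear function of $GX$, of rank at most $\ell$, plus white noise. After a rotation, at most $\ell$ components depend on $X$. By Lemma 1, each contributes $\lesssim\mathbb E\log\sigma$.
- Lemma 1 gives $h(E_k-S_k\,a\bar X)\lesssim\mathbb E\log\sigma$, while $h(E_k\mid X,S)=\mathbb E\log\sigma+O(1)$. The echoes contribute $\lesssim0$.
- The same two estimates hold for $\tilde X_k-\bar X_k$, so $\tilde X$ contributes $\lesssim0$.

With (4), we obtain
$$
\rho_M\lesssim\ell\,\tfrac\alpha2\log P.\tag{6}
$$

*d) Sets of size $\ell$ and $K$.* Let $Y'=(Y_{J+1},\dots,Y_N)$. Its noise is independent of the messages and of $\Omega^n$. Since $(\Omega^n,Y'^n)$ contains the decoder's observation, Fano's inequality yields
$$
\sum_{k\in\mathcal B}R_k\lesssim\rho(\mathcal B)+h(Y'\mid\Omega,X_{\mathcal B^c}).
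$$
If $|\mathcal B|=\ell$, the linear feedback signals and $X_{\mathcal B^c}$ determine $X$ up to noise of bounded variance. The last term is then at most $O(1)$. If $\mathcal B=[K]$, we apply Lemma 1 with $\tau=\sigma$ to $(Y-H\tilde X)_j$ for each $j>J$. Therefore
$$
\tfrac\ell KR\lesssim\rho_\ell,\qquad R\lesssim\rho_K+(N-J)\tfrac\alpha2\log P.\tag{7}
$$

Inserting (6) and (7) into (5) gives
$$
\frac{M(K-\ell)}K\,R\lesssim\big[\ell(K-\ell)+(N-J)(M-\ell)\big]\,\tfrac\alpha2\log P .
$$
This is the second term of (2). ∎

## IV. Achievability

We first show that one fixed channel can imitate a different generic channel in each slot. Theorem 2 then reduces to linear algebra.

### A. Virtual Schemes

A *virtual scheme* is a noiseless linear scheme over $\mathbb C$. It has $m$ message symbols, each owned by one transmitter, and uses $n_1$ *weak* slots followed by $n_2$ *strong* slots.

For each slot $s$, the designer chooses a complex matrix $A_s$ of the same shape as $A$, with blocks $a_s,G_s,H_s,F_s$. The entries of each $A_s$ must be algebraically independent over $\mathbb Q$. Different slots may share entries or be otherwise related. When $x_s\in\mathbb C^K$ is sent, the receiver observes $H_sx_s$. Each transmitter observes its linear feedback signals, without noise and with $A_s$ in place of $A$. We require the following.

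1. In a weak slot, each input is a linear function of its owner's message symbols. In a strong slot, it may also depend linearly on its owner's observations from the weak slots.
2. In every strong slot, $G_sx_s=0$.
3. At the end, every transmitter can compute $a_sx_s$ for every strong slot.
4. The receiver's observations determine all message symbols.

**Lemma 2.** Given a virtual scheme, for almost every $A$ and all $\delta\in(0,1)$,
$$
\liminf_{P\to\infty}\frac{C(P,P^{-\delta})}{\frac12\log P}\ge\min\Big\{\frac{\alpha m}{n_1},\ \frac{\delta m}{n_2}\Big\}.
$$

The proof uses the following consequence of the Kleinbock–Margulis theorem [19]. Let $\phi_1,\dots,\phi_r$ be real rational functions of several variables that are linearly independent over $\mathbb R$. For almost every point $t$ and every $\epsilon>0$, there is $c>0$ such that
$$
\Big|\sum_iz_i\phi_i(t)\Big|\ge c\,\|z\|_\infty^{1-r-\epsilon}\quad\text{for all }z\in\mathbb Z^r\setminus\{0\}.\tag{8}
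$$
This is the extremality of the nondegenerate analytic map $(\phi_2/\phi_1,\dots,\phi_r/\phi_1)$.

*Proof of Lemma 2.*

*a) Codebook generation.* Every entry of $x_s$ and $A_sx_s$ is a linear form in the message symbols. Let $\gamma_1,\dots,\gamma_p\in\mathbb C$ be all the coefficients of these forms. Let $\mathcal M_j\subset\mathbb C$ be the additive group generated by the monomials in $\gamma_1,\dots,\gamma_p$ of degree at most $j$. It is free abelian, of rank $r_j$ with $1\le r_j\le(j+1)^p$. Given $\epsilon>0$, we can therefore fix $j$ with
$$
r:=r_{j+1}\le(1+\epsilon)r_j .
$$
Fix bases of $\mathcal M_j$ and $\mathcal M_{j+1}$. Each message symbol is an element of $\mathcal M_j$ with integer coordinates in $[1,q]$. All transmitted and received virtual symbols then lie in a set $\mathcal Q\subset\mathcal M_{j+1}$ whose elements have coordinates $O(q)$.

For slot $s$, choose a basis $(b_i)$ of the span of $\mathcal M_{j+1}$ over the field $\mathbb Q(A_s)$. For real parameters $\beta_i$, define on this span
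$$
\iota_s\Big(\sum_if_i(A_s)\,b_i\Big)=\sum_if_i(A)\,\beta_i ,
$$
where the $f_i$ are rational functions over $\mathbb Q$. The entries of $A_s$ are algebraically independent, and so are those of almost every $A$. Hence $\iota_s$ is well defined and additive. Applied entrywise, it satisfies
$$
A\,\iota_s(x_s)=\iota_s(A_sx_s).\tag{9}
$$

The images of the basis of $\mathcal M_{j+1}$ are rational functions of $(A,\beta)$ with rational coefficients. A rational linear relation among them would give the same relation among the basis elements. They are therefore linearly independent over $\mathbb Q$, and hence over $\mathbb R$. By (8) and Fubini's theorem, for almost every $A$ we can fix $\beta$ such that
$$
|\iota_s(v)|=O(q),\qquad|\iota_s(v)-\iota_s(v')|\ge c\,q^{1-r-\epsilon}\tag{10}
$$
for all $q\ge1$ and all distinct $v,v'\in\mathcal Q$. There are countably many pairs $(s,j)$, so one null set of matrices $A$ serves for all of them.

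*b) Encoding.* Fix a large integer $\nu$. Let $\Lambda=P^{1/(2\nu)}$, and define $q$ by $q^{r+3\epsilon}=\Lambda$. Each physical channel use has levels $l=0,\dots,\nu-1$. A virtual slot $s$ placed on level $l$ contributes
$$
\Lambda^l\,q^{r-1+2\epsilon}\,\iota_s(x_s)
$$
to the input. The lowest $\nu_1=\lfloor\alpha\nu\rfloor$ levels carry weak slots, and the other $\nu_2=\nu-\nu_1$ carry strong slots.

We add a constant probing signal $\sqrt P\,x_0$, where $Gx_0=0$, $ax_0\ne0$ and $\|x_0\|_\infty=\frac12$. By (10), the data have amplitude $o(\sqrt P)$, so the power constraint holds. The weak levels together have amplitude $o(P^{\alpha/2})$. If a decoding error leads a node to compute a symbol outside $\mathcal Q$, it uses zero instead.

A frame has $\nu+1$ blocks of $n_1n_2$ channel uses. Each of the first $\nu$ blocks carries the weak slots of $\min\{\nu_1n_2,\nu_2n_1\}$ copies of the scheme. Their strong slots are sent in the next block.

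*c) Decoding.* Each node treats each of its linear observations separately. It subtracts the probing signal and decodes the levels from the top down. By (9), level $l$ contains the scaled image of the corresponding virtual observation. By (10), its minimum distance is at least $c\Lambda^lq^{\epsilon}$, while all lower levels sum to $O(\Lambda^lq^{-\epsilon})$.

The frame length does not depend on $P$. So for every message tuple, all nodes recover all their virtual observations in the frame, except with probability $O(e^{-c'q^{2\epsilon}})=o(1/P)$.

*d) State estimation.* By property 3 and (9), each transmitter computes the part $\hat u$ of $aX$ that is due to the probing signal and the strong levels. Even after errors, $|\hat u|\ge c''\sqrt P$. The estimate is $\hat S_k=E_k/\hat u$, so that
$$
\hat S_k-S_k=\frac{S_k(aX-\hat u)+\Xi_kGX+\eta_k}{\hat u}.
$$
The encoders do not use the echoes, so $(S_k,\Xi_k,\eta_k)$ is independent of $(X,\hat u)$. Without decoding errors, property 2 and (9) show that the strong levels contribute exactly zero to $GX$. Then $GX$ and $aX-\hat u$ are both $o(P^{\alpha/2})$. After an error, the mean squared error is still $O(1)$. The distortion is thus $o(P^{-\delta})$ for every message tuple.

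*e) Rate.* Regard a frame as one use of a memoryless MAC, and apply an ordinary outer code with independent uniform inputs. The power and distortion bounds are unaffected. By Fano's inequality, the achieved DoF are at least
$$
\frac{\nu}{\nu+1}\cdot\frac{r_j}{r+3\epsilon}\cdot\frac m\nu\,\min\Big\{\frac{\nu_1}{n_1},\frac{\nu_2}{n_2}\Big\}.
$$
Letting $\nu\to\infty$ and $\epsilon\to0$ proves the lemma. ∎

To prove Theorem 2, it now suffices to find virtual schemes with
$$
m=\Gamma n_1=N(n_1+n_2).\tag{11}
$$
Indeed, Lemma 2 then gives $\Gamma\alpha$ for $\alpha\le N/\Gamma$. A larger $\alpha$ only relaxes the distortion constraint, so $N$ remains achievable.

We call a row or an entry *fresh* if its entries are algebraically independent over the field generated by all numbers chosen before it. The next lemma handles divisibility.

**Lemma 3.** Let $1\le b\le r$, let $e_1,\dots,e_r$ be rows, and let $v_1,\dots,v_b$ be vectors. For $s\in[r]$, put $x_s=\sum_{i=1}^bs^iv_i$ and $I_s^{b,r}=\{s,\dots,s+b-1\}$ modulo $r$. Then the values $e_jx_s$, for $s\in[r]$ and $j\in I_s^{b,r}$, determine all $e_jv_i$.

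*Proof.* Each $j$ lies in exactly $b$ of the sets $I_s^{b,r}$. The resulting equations for $e_jv_1,\dots,e_jv_b$ form a nonsingular Vandermonde system. ∎

### B. Common Feedback

If $L=0$, then $N$ transmitters send data of amplitude $P^{\alpha/2-\epsilon}$ on top of the probing signal. Zero-forcing at the receiver and the estimator above give $N\alpha$ DoF as $\epsilon\to0$. If $L>M$, the transmitters ignore all but $M$ feedback signals, which leaves $\Gamma=K$ unchanged. So assume $1\le L\le M$, and put $u=N-J$. Note that $u<K-L$.

*a) Weak slots.* Choose a fresh $M\times K$ matrix $G^*$ and fresh rows $e_1,\dots,e_{K-L}$. Let $G^*_s$ consist of the $L$ rows of $G^*$ indexed by $I_s^{L,M}$.

The weak slots are the pairs $(s,t)\in[M]\times[K-L]$. In slot $(s,t)$, the $L$ feedback rows are those of $G^*_s$, and $J$ of them are also receiver rows. The other $u$ receiver rows are the $e_j$ with $j\in I_t^{u,K-L}$. The remaining rows of the virtual matrix are fresh.

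The message symbols form vectors in $\mathbb C^K$, with coordinate $k$ owned by transmitter $k$. There are vectors $w_{ti}$ for $t\le K-L-u$ and $i\le L$, and vectors $p_{si}$ for $s\le M$ and $i\le u$. The input in slot $(s,t)$ is
$$
x_{st}=\sum_{i=1}^Ls^iw_{ti}+\sum_{i=1}^ut^ip_{si},\tag{12}
$$
where the first sum is absent for the last $u$ values of $t$.

The feedback in those last $u$ slots determines all $G^*_sp_{si}$. After these are subtracted in the other slots, Lemma 3 yields all $G^*w_{ti}$. So every transmitter learns the clutter that $w_{ti}$ would cause under $G^*$.

*b) Null vectors.* Let $G^+$ be a right inverse of $G^*$. Transmitter $k$ can compute coordinate $k$ of
$$
v_{ti}=w_{ti}-G^+G^*w_{ti}\in\ker G^*.
$$
All transmitters also know the $(L-J)M(K-L)$ feedback symbols that the receiver did not see. They use these, $K-M$ at a time, as the coordinates of further vectors in a fixed basis of $\ker G^*$. We repeat the construction with the same matrices as often as divisibility requires.

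*c) Strong slots.* All strong slots have clutter matrix $G^*$. Choose $K-M$ fresh rows. Apply Lemma 3 to groups of $b=2N$ null vectors, with $r=K-M\ge2N$. Each combination $x_s$ is sent in two slots, and its $2N$ rows are split between the two slots as their receiver rows. The other feedback rows are fresh.

The receiver obtains $K-M$ fresh linear functions of each null vector, and these determine it. Each strong slot thus delivers $N$ symbols.

In each slot of a pair, choose the target row to be the first feedback row of the *other* slot. The rows within each slot remain distinct, so their entries are algebraically independent. Both slots have the same input. Hence every transmitter observes in one slot the target illumination of the other, which is property 3.

*d) Decoding and counting.* The receiver now has all feedback symbols of the weak slots and all $v_{ti}$. It computes $G^*w_{ti}$, recovers $w_{ti}$, and removes the first sum of (12). If $u>0$, Lemma 3 then gives $e_jp_{si}$ for all $j\le K-L$. Together with $G^*_sp_{si}$, these are $K$ independent equations for $p_{si}$.

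Per repetition, we have
$$
\begin{aligned}
n_1&=M(K-L),\\
m&=K\,[\,L(K-L-u)+Mu\,],\\
Nn_2&=L(K-L-u)(K-M)+(L-J)M(K-L).
\end{aligned}
$$
Using $N=J+u$, these satisfy $N(n_1+n_2)=m$. Also $m/n_1=\Gamma$ by (1). This proves Theorem 2(a). ∎

### C. Overhearing

Each transmitter now hears a single equation. It also knows its own input, so it can change its diagonal entry of the overhearing matrix at will. The next lemma shows that $\mu^2$ diagonal entries suffice to create $\mu$ linear dependencies. It is a low-rank matrix completion statement (cf. [20]), proved in Appendix A.

**Lemma 4.** Let $\mu\ge2$, and let $\mathbb K\subset\mathbb C$ be a countable field. There are $Q\in\mathbb C^{\mu\times\mu^2}$ and $B\in\mathbb C^{\mu^2\times\mu^2}$ with $QB=0$ and the following two properties. The entries of $Q$ are algebraically independent over $\mathbb K$. Separately, so are the off-diagonal entries of $B$.

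*a) Weak slots.* Let $\mu=M+1$. Split $[K]$ into sets $\mathcal K_1$ and $\mathcal K_2$ of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$. Choose $\mathcal S_1\subseteq\mathcal K_2$ and $\mathcal S_2\subseteq\mathcal K_1$, each of size $\mu^2$.

Apply Lemma 4 over $\mathbb Q$ to get $(Q_1,B_1)$, and over the field generated by this pair to get $(Q_2,B_2)$. Let $T$ be a $K\times K$ matrix whose block $\mathcal S_i\times\mathcal S_i$ agrees with $B_i$ off the diagonal, for $i=1,2$. All other entries of $T$, including the diagonal, are fresh. The entries of $T$ are then algebraically independent.

In a weak slot, the overhearing matrix is $T$, all other rows are fresh, and the input is a message vector $w\in\mathbb C^K$.

*b) Null vectors.* For $i=1,2$, write $\mathcal S=\mathcal S_i$ and define $v^{(i)}\in\mathbb C^K$ by
$$
v^{(i)}_{\mathcal S}=B_iw_{\mathcal S}+T_{\mathcal S,\mathcal S^c}\,w_{\mathcal S^c},\qquad v^{(i)}_{\mathcal S^c}=w_{\mathcal S^c}.
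$$
Transmitter $k$ computes coordinate $k$ from $w_k$ and $(Tw)_k$. Since $Q_iB_i=0$, the vector $v^{(i)}$ is annihilated by the $\mu\times K$ matrix
$$
G^{(i)}=\big(Q_i,\ -Q_iT_{\mathcal S,\mathcal S^c}\big).
$$
Its entries are algebraically independent, because those of $Q_i$ are, $Q_i$ has full row rank, and $T_{\mathcal S,\mathcal S^c}$ is fresh.

*c) Strong slots.* Let $r_1=\lceil(K-N)/2\rceil$ and $r_2=\lfloor(K-N)/2\rfloor$. Both are at least $N$. Use $N$ weak slots with the same matrix and independent message vectors. For each $i$, send the $N$ resulting vectors $v^{(i)}$ in $r_i$ strong slots, using Lemma 3 with $b=N$ and $r_i$ fresh rows.

In these slots, the target row and the clutter rows together form $G^{(i)}$, and the overhearing matrix is fresh. The data are nulled toward the clutter and also toward the target, so properties 2 and 3 hold.

*d) Decoding and counting.* For each $w$, the receiver has $N$ fresh linear functions of $w$ and $r_i$ fresh linear functions of $v^{(i)}$, $i=1,2$. The determinant of this $K\times K$ system is a polynomial in the fresh rows.

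This polynomial is not zero. Indeed, $v^{(i)}$ agrees with $w$ on $\mathcal K_i$. We can therefore specialize the $r_i$ rows to unit vectors in $\mathcal K_i$, and the $N$ rows to the remaining unit vectors, which makes the system a permutation. Since the actual rows are fresh, the actual system is nonsingular.

Thus $m=NK$, $n_1=N$ and $n_2=K-N$, and (11) holds with $\Gamma=K$. This proves Theorem 2(b). ∎

## V. Example

### A. One Clutter Direction

We prove Theorem 3(a). It shows that the factor $K$ does not always require Diophantine arguments. Let $H=h$ and $G=g$ be rows, and put $\Delta=\operatorname{diag}(h_k/g_k)$, so that $g\Delta=h$.

By general position, the diagonal entries of $\Delta$ are distinct and nonzero, and $h$ has no zero entry. The pair $(\Delta,h)$ is therefore observable. By pole placement, there is a column $b$ such that $\Delta-bh$ is nilpotent. Since $0=\det(\Delta-bh)=(1-gb)\det\Delta$, we have $gb=1$.

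Fix a small $\epsilon>0$, and let $\lambda^2=P^{\min\{\alpha,1/K\}-\epsilon}$. Transmitter $k$ maps its message to a point of a uniform grid in $[0,1]$, and $x_1$ is the vector of these points. The input at time $t$ is $\sqrt P\,x_0+x_t$, with $x_0$ as in Section IV-A. Let $y_t=hx_t+\eta_t$ be the output with the probing signal removed. The transmitters update
$$
x_{t+1}=\lambda(\Delta x_t-by_t)=\lambda(\Delta-bh)x_t-\lambda b\eta_t .
$$
The first form shows that each transmitter can compute its own coordinate. The second form and nilpotency show that $x_t$ is a term of size $O(\lambda^K)$ plus a Gaussian vector of variance $O(\lambda^{2K})=O(P^{1-K\epsilon})$. The power constraint thus holds.

The vector $x_{n+1}$ equals $(\lambda\Delta)^nx_1$ minus a function of $y^n$. So the receiver can estimate the $k$th message point with error of order $\lambda^K|\lambda h_k/g_k|^{-n}$. Every $R_k<\log|\lambda h_k/g_k|$ is achievable.

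The clutter signal is
$$
gx_{t+1}=\lambda(hx_t-y_t)=-\lambda\eta_t .
$$
Its power is $\lambda^2$, although the sum rate is $K\log\lambda+O(1)$. Except with probability $o(1/P)$, the target illumination is of order $\sqrt P$. Hence $\mathbb E[c(X)]=O(\lambda^2/P)=o(P^{-\delta})$.

Each transmitter sees $Y^n$, decodes all messages, and uses the conditional mean estimator for the reconstructed inputs. This estimate is bounded by $|E_k|$, so decoding errors contribute nothing to the distortion as $n\to\infty$. Letting $\epsilon\to0$ gives $\min\{1,K\alpha\}$, which matches Theorem 1. ∎

Theorem 3(b), proved in Appendix B, shows that Gaussian linear feedback cannot achieve a gain linear in $K$ when $M\ge2$.

### B. Cooperation by Decoding

Consider the direct $K$-user extension of the scheme of [1], with $A$ in general position. The inputs are independent given a cooperative codeword $U$, and each transmitter decodes the common message parts of all the others. The private parts have sum rate at most $I(X;Y\mid U)$. The common parts of all users other than $k$ have sum rate at most $I(X;Z_k\mid U,X_k)$.

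Let $X'$ be a conditionally independent copy of $X$ given $U$. Replacing one coordinate of $X$ by that of $X'$ does not change its law. By (4), $\|X-X'\|=O(P^{(\alpha+\epsilon)/2})$ with probability $1-o(1)$. Lemma 1 with $\tau=1+\|X-X'\|$ then shows that each linear observation provides at most $\alpha$ DoF given $U$. With $\tau^2=\sigma^2+(aX)^2$, it shows that the echo provides none.

This scheme therefore attains at most $(N+2L)\alpha$ DoF with common feedback, and at most $(N+2)\alpha$ with overhearing. These slopes are bounded in $K$, whereas $\Gamma\ge K/M$ whenever $L\ge1$.

### C. Numerical Result

The table evaluates Theorem 2 for $K=20$, $M=2$ and $N=2$.

| Feedback besides the echo | $\Gamma$ | Largest $\delta$ with no DoF loss | $d(0.9)$ |
|---|---|---|---|
| None | $2$ | $0$ | $0.20$ |
| One receiver output ($L=J=1$) | $200/19$ | $0.81$ | $1.05$ |
| One other common signal ($L=1$, $J=0$) | $210/19$ | $0.82$ | $1.11$ |
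| Output feedback ($L=J=2$) | $20$ | $0.90$ | $2$ |
| Overhearing | $20$ | $0.90$ | $2$ |

At $\delta=0.9$, one overheard signal per transmitter multiplies the DoF by ten and attains the DoF of a co-located array.

## Appendix A: Proof of Lemma 4

Let $\mathcal V$ be the set of pairs $(Q,B)$ with $\operatorname{rank}Q=\mu$ and $QB=0$. It is a vector bundle over the full-rank matrices $Q$, so it is smooth and irreducible, and its projection to $Q$ is dominant. Its tangent space is given by $\dot QB+Q\dot B=0$.

We claim that the projection to the off-diagonal entries of $B$ is also dominant. It suffices to find one point where its differential is onto.

Index the $\mu^2$ coordinates by pairs $(i,j)\in[\mu]^2$. Let column $(i,j)$ of $Q$ be the $i$th unit vector. Let $R$ be the $\mu^2\times\mu$ matrix whose row $(i,j)$ is the $j$th unit vector. Both matrices have rank $\mu$, so we can choose $B$ with image $\ker Q$ and kernel $\operatorname{im}R$.

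We have $Q\operatorname{diag}(z)R=(z_{ij})$. Given any off-diagonal entries for $\dot B$, we can therefore choose its diagonal so that $Q\dot BR=0$. Then $Q\dot B$ vanishes on $\ker B$, so $Q\dot B=-\dot QB$ for some $\dot Q$. The pair $(\dot Q,\dot B)$ is a tangent vector, which proves the claim.

Consequently, no nonzero polynomial in the entries of $Q$ vanishes identically on $\mathcal V$, and neither does one in the off-diagonal entries of $B$. There are countably many such polynomials over $\mathbb K$. Countably many proper closed subsets cannot cover an irreducible complex variety, and any point outside their zero sets has the required properties. ∎

## Appendix B: Proof of Theorem 3(b)

Let $p_k\in\mathbb R^M$ be column $k$ of $G$ divided by $h_k$, and let $\kappa=\lfloor MK^{1/M}\rfloor$. The polynomials of degree at most $\kappa$ in $M$ variables form a space of dimension
$$
\binom{\kappa+M}{M}\ge(1+\kappa/M)^M>K .
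$$
For almost every $A$, the points $0,p_1,\dots,p_K$ impose independent conditions on this space, since each point avoids the zero set of a nonzero polynomial that vanishes at the earlier ones. So there is a polynomial $\phi$ of degree at most $\kappa$ with $\phi(0)=1$ and $\phi(p_k)=0$ for all $k$.

Stack the $\theta_k$ into $\theta$, and put $\Theta=(h_1\Theta_1,\dots,h_K\Theta_K)$. The vector $\bar Y=\Theta\theta+\eta^n$ is obtained from $Y^n$ by an affine map whose linear part is unit lower triangular. The sum rate $R$ therefore satisfies
$$
2nR=\log\det(I+\Theta\Theta^{\mathsf T}).
$$

For $j\in[M]$, let $\Delta_j$ be the diagonal matrix that multiplies $\theta_k$ by the $j$th coordinate of $p_k$. Then $\phi(\Delta_1,\dots,\Delta_M)=0$. Up to its mean, the length-$n$ signal in clutter direction $j$ is
$$
\Theta\Delta_j\theta-T_j\bar Y=Q_j\theta-T_j\eta^n,\qquad Q_j=\Theta\Delta_j-T_j\Theta,
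$$
for some strictly lower triangular $T_j$.

The squared norm of row $i$ of $(Q_j,T_j)$ is the variance of this signal at time $i$. By the power constraint, these variances sum to $O(nP)$. The inputs satisfy (3), and hence (4). Since they are Gaussian, all but $o(n)$ of the variances are $O(P^{\alpha+\epsilon})$. Here $o(n)$ means $n$ times a quantity that vanishes as $P\to\infty$, uniformly over the schemes. The singular values $s_1\ge s_2\ge\cdots$ of $Q_j$ and of $T_j$ therefore have two properties:

1. $s_i\le(Pn/i)^{O(1)}$ for all $i\le n$;
2. all but $o(n)$ of them are $O(P^{(\alpha+2\epsilon)/2})$.

Let $\Phi=\phi(T_1,\dots,T_M)$, with the factors of each monomial in a fixed order. This matrix is unit lower triangular. Repeated use of $\Theta\Delta_j=T_j\Theta+Q_j$ gives
$$
0=\Theta\,\phi(\Delta_1,\dots,\Delta_M)=\Phi\Theta+\Psi .
$$
Here $\Psi$ is a fixed linear combination of products. Each product contains at most $\kappa$ factors $T_j$ or $Q_j$, and its other factors are the bounded matrices $\Delta_j$. Since $\det\Phi=1$,
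$$
2nR=\log\det(\Phi\Phi^{\mathsf T}+\Psi\Psi^{\mathsf T}),
$$
so $nR$ is the sum of the logarithms of the $n$ singular values of $(\Phi,\Psi)$.

Weyl's inequalities state that
$$
s_{i+i'-1}(B+B')\le s_i(B)+s_{i'}(B'),\qquad s_{i+i'-1}(BB')\le s_i(B)\,s_{i'}(B').
$$
They show that $(\Phi,\Psi)$ has property 1, and property 2 with the exponent multiplied by $\kappa$. Using $\sum_{i\le n}\log(n/i)\le n$, we conclude that
$$
nR\le\frac{n\kappa(\alpha+2\epsilon)}2\log P+o(n)\log P+O(n).
$$
Letting $P\to\infty$ and then $\epsilon\to0$ bounds the DoF by $\kappa\alpha\le MK^{1/M}(1-\delta)$. ∎
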